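# Two Subgradients per Round Make the Cost of Curvature Additive in Online Convex Optimization on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

For $L$-Lipschitz geodesically convex losses on a convex set of diameter $D$ in a Hadamard manifold, online gradient descent has regret $O(DL\sqrt{\zeta T})$, where $\zeta$ measures curvature. Full information allows $O(DL\sqrt T)$. Fukushima, Hirai and Ito conjectured that the factor $\sqrt\zeta$ is unavoidable with one subgradient per round. We show that no such lower bound holds with two. On every $n$-dimensional Hadamard manifold with bounded curvature, a deterministic two-query algorithm has regret $DL\sqrt T+O\big(DL\,(n(\zeta+\log T))^{3/4}T^{1/4}\big)$, without smoothness of the losses. On a ball in hyperbolic space, for any fixed number $m\ge2$ of queries per round, the deterministic minimax regret has order

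$$DL\min\{T,\ \sqrt{\zeta T},\ \sqrt T+\zeta\sqrt n\},$$

up to a factor $\sqrt{\log(2\zeta)}$ on the term $\zeta\sqrt n$. In fixed dimension the bounds match up to constants. The algorithms know $T$ and are not computationally efficient.

## 1 INTRODUCTION

In Riemannian online convex optimization, a player chooses points $x_1,\dots,x_T$ in a geodesically convex (g-convex) set $\mathcal K$ and pays g-convex losses $f_t(x_t)$. The aim is to control

$$\mathrm{Reg}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad \mathrm{Reg}_T=\max_{u\in\mathcal K}\mathrm{Reg}_T(u).$$

On a Hadamard manifold, Riemannian online gradient descent (R-OGD) guarantees $O(DL\sqrt{\zeta T})$ (Wang et al., 2023). Fukushima, Hirai and Ito (2026) proved that this is tight for R-OGD with predetermined or AdaGrad-type step sizes. They also showed that Follow-the-Regularized-Leader (R-FTRL), which sees each loss in full, achieves $O(DL\sqrt T)$, and they conjectured that every first-order algorithm pays the factor $\sqrt\zeta$.

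Their lower bound rests on an interpolation lemma: the linearization given by *one* subgradient can be made exact at any chosen comparator. The lemma does not address a player who holds two linearizations of the same loss.

**Research Question:** *How far does the gap between first-order and full-information feedback extend? In particular, what does curvature cost when each loss can be queried a constant number of times?*

### 1.1 Contributions

Our first contribution is a deterministic algorithm that asks for two subgradients per round. On every Hadamard manifold its leading regret term is $DL\sqrt T$, with no dependence on curvature or dimension (Theorem 2). On positive definite matrices and on hyperbolic space we obtain smaller remainders (Theorems 3 and 4).

Our second contribution is a lower bound on hyperbolic balls for all deterministic algorithms with a fixed number of queries per round (Theorem 5). It holds in every dimension $n\ge2$ and nearly matches Theorem 4.

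**Table 1.** Regret divided by $DL$.

| Feedback per round | Space | Bound | Source |
|---|---|---|---|
| one query | Hadamard | $O(\sqrt{\zeta T})$ | Wang et al. (2023) |
| full information | Hadamard | $O(\sqrt T)$ | Roux et al. (2025); Fukushima et al. (2026) |
| two queries | Hadamard | $\sqrt T+O((n(\zeta+\log T))^{3/4}T^{1/4})$ | **Theorem 2** |
| two queries | positive definite or hyperbolic | $O(\sqrt T+n(\zeta+\log T))$ | **Theorem 3** |
| two queries | hyperbolic | $O(\sqrt T+\zeta\sqrt{n\log(2\zeta)})$ | **Theorem 4** |
| $O(1)$ queries, deterministic | hyperbolic ball | $\Omega(\sqrt T+\min\{T,\sqrt{\zeta T},\zeta\sqrt n\})$ | **Theorem 5** |

These results have three consequences.

- The conjectured one-query lower bound cannot be extended to two queries.
- On a hyperbolic ball, a fixed number of queries lets a deterministic player beat the order $\sqrt{\zeta T}$ only once $T$ exceeds about $n\zeta$ (assuming $T\ge\zeta$). Two queries reach the order $\sqrt T$ once $T\ge n\zeta^2\log(2\zeta)$.
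- In the ordinary one-query model, curvature leaves the leading term if each loss is used for two consecutive rounds (Remark 1).

### 1.2 Related Work

The factor $\zeta$ originates in the comparison inequality of Zhang and Sra (2016). The curvature-free algorithms of Roux et al. (2025) and Fukushima et al. (2026) solve subproblems containing the losses themselves. Sahinoglu and Shahrampour (2025) remove $\zeta$ under the stronger assumption of horospherical convexity. We know of no earlier deterministic algorithm with a curvature-free leading term for all Lipschitz g-convex losses and a bounded number of queries per round.

For offline problems, Hamilton and Moitra (2021) and Criscitiello and Boumal (2022) introduced lower bounds that maintain a large packing of possible minimizers. Criscitiello and Boumal (2023) hid the direction of the minimizer by adding distances to half-spaces. Our lower bound uses both ideas. Criscitiello (2026) and Wu et al. (2026) proved the tight deterministic offline bound $\Omega(\zeta/\varepsilon^2)$, in dimension proportional to the number of queries. Repeating their loss gives the $\sqrt{\zeta T}$ regime of Theorem 5 when $n$ is at least of order $mT$, with a better dependence on $m$. Their theorems do not cover smaller dimensions.

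Several other tools have precedents. Paris (2020) plays barycenters of exponential weights in nonpositive curvature, and a look-ahead query is the idea of the extragradient method (Korpelevich, 1976). Lemma 1 is a variant of the self-concordance estimates of Hirai, Nieuwboer and Walter (2023). The Hilbert space embedding in Appendix D goes back to Faraut and Harzallah (1974). Summing information over scales is related to the chaining of Asadi et al. (2018), and Sakaue (2026) uses a different multiscale scheme to obtain $O(\sqrt n)$ regret in inverse linear optimization.

## 2 PRELIMINARIES

A Hadamard manifold $\mathcal M$ is complete, simply connected and nonpositively curved. Write $\log_x=\exp_x^{-1}$, and let $[x,y]$ be the geodesic segment. A vector $g\in T_x\mathcal M$ belongs to $\partial f(x)$ if $f(u)\ge f(x)+\langle g,\log_xu\rangle$ for all $u$ in the domain of $f$.

We use the following standard facts (Bačák, 2014; Lee, 2018).

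- The map $\log_x$ is 1-Lipschitz.
- Projection onto a closed g-convex set $C$ is 1-Lipschitz, and $d(\cdot,C)$ is g-convex.
- The function $\Phi_x(u)=\frac12d^2(x,u)$ is smooth and 1-strongly g-convex in $x$, with gradient $-\log_xu$.

The first fact gives $\langle\nu,\log_zx\rangle\le\langle\nu,\log_zc\rangle+\|\nu\|d(x,c)$. Hence, for $z\in C$,

$$\|\nu\|\le1\ \text{ and }\ \langle\nu,\log_zc\rangle\le0\ \ (\forall c\in C)\quad\Longrightarrow\quad\nu\in\partial\, d(\cdot,C)(z).\tag{1}$$

We write $\mathbb H^n_\kappa$ for hyperbolic space of dimension $n\ge2$ and curvature $\kappa<0$. We write $\mathrm{PD}_k$ for the real positive definite $k\times k$ matrices with distance $\|\log(P^{-1/2}QP^{-1/2})\|_F$. For $\mathrm{PD}_k$ we take $n=k(k+1)/2$ and $\kappa=-1/2$. Implicit constants are absolute unless stated otherwise.

## 3 PROBLEM SETTINGS

**Assumption 1.** Each $f_t:\mathcal K\to\mathbb R$ is g-convex and $L$-Lipschitz.

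**Assumption 2.** The set $\mathcal K$ is compact and g-convex, with diameter $D>0$.

**Assumption 3.** $\mathcal M$ is an $n$-dimensional Hadamard manifold with sectional curvatures in $[\kappa,0]$.

Put $\zeta=\sqrt{|\kappa|}D/\tanh(\sqrt{|\kappa|}D)$, with $\zeta=1$ if $\kappa=0$. Then $\max\{1,\sqrt{|\kappa|}D\}\le\zeta\le1+\sqrt{|\kappa|}D$.

In the *$m$-query model*, the player knows $\mathcal M,\mathcal K,L,T$. In round $t$ it commits to $x_t$ and then makes at most $m$ adaptive queries in $\mathcal K$. A query at $z$ returns $f_t(z)$ and a subgradient of norm at most $L$, selected by the adversary. Only $f_t(x_t)$ is charged. Let $\mathcal R_m$ be the smallest worst-case regret of a deterministic player.

Let $N(\eta)$ be the largest size of an $\eta$-separated subset of $\mathcal K$. A maximal such subset is an $\eta$-net. For $0<\eta\le D$, the open balls of radius $\eta/2$ around its points are disjoint and lie in a ball of radius $3D/2$. Volume comparison therefore gives

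$$\log N(\eta)\le n\big(\log(3D/\eta)+2\zeta\big).\tag{2}$$

## 4 ANALYSIS OF A TWO-QUERY ALGORITHM

### 4.1 Review of Existing Results

**Theorem 1** (Wang et al., 2023, Theorem 5). *Under Assumptions 1–3, R-OGD with step sizes $D/(L\sqrt{\zeta t})$ satisfies $\mathrm{Reg}_T\le\frac32DL\sqrt{\zeta T}$.*

To see where $\zeta$ enters, consider a move from $x$ to $y$ of length $\delta$. Linearizing $\Phi$ at the two endpoints leaves the remainders

$$B^+(u)=\Phi_y(u)-\Phi_x(u)+\langle\log_xu,\log_xy\rangle,$$
$$B^-(u)=\Phi_x(u)-\Phi_y(u)+\langle\log_yu,\log_yx\rangle.$$

Both are at least $\delta^2/2$, and both can be of order $\zeta\delta^2$. A gradient step pays $B^+$. An implicit step gains $B^-$, but requires a subgradient at $y$ that points back to $x$. We instead choose $y$ so that, on average over comparators, *every* possible subgradient at $y$ gives this gain.

### 4.2 The Algorithm

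In the algorithm and its analysis we rescale the losses so that $L=1$. Fix a finite set $U\subset\mathcal K$ and a step size $\alpha>0$. We treat functions on $U$ as vectors and write $\mathbb E_p$ for the average under a distribution $p$ on $U$.

Take $x,y\in\mathcal K$ with $\delta=d(x,y)\le\alpha$, and vectors $g\in T_x\mathcal M$, $g'\in T_y\mathcal M$ of norm at most one. Define

$$a(u)=\frac{\Phi_y(u)-\Phi_x(u)}\alpha-\langle g,\log_xu\rangle,\qquad b(u)=\frac{\Phi_y(u)-\Phi_x(u)}\alpha-\langle g',\log_yu\rangle+\delta.\tag{3}$$

We call $r=\min\{a,b\}$ a *residual*. Since $|\Phi_y-\Phi_x|\le D\delta$, we have $|a|\le2D$ and $|r|\le2D$.

**Definition 1.** Let $0<\epsilon\le1/8$. Let $\psi:\mathbb R\to\mathbb R$ be convex, with $\psi(0)=0$ and all slopes in $[1-\epsilon,1+\epsilon]$. A differentiable function $\Psi:\mathbb R^U\to\mathbb R$ is a *$(\psi,A,\tau)$-potential* if, for every $w$, the gradient $p=\nabla\Psi(w)$ is a probability vector and

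$$\max_u w(u)\le\Psi(w)\le\max_uw(u)+A,\tag{4}$$
$$\Psi(w+r)\le\Psi(w)+\mathbb E_p\psi(r)+\tau\quad\text{for every residual }r.\tag{5}$$

**Algorithm 1 (Two-query barycenter method).** Set $W_1=0\in\mathbb R^U$. For $t=1,\dots,T$:

1. Play a minimizer $x_t$ of $\Psi(W_t+\Phi_x/\alpha)$ over $x\in\mathcal K$. Put $p_t=\nabla\Psi(W_t+\Phi_{x_t}/\alpha)$.
2. Query $g_t\in\partial f_t(x_t)$.
3. With $x=x_t$ and $g=g_t$ in (3), let $y_t$ minimize $\mathbb E_{p_t}[\psi(a)-2\epsilon a]$ over $y\in\mathcal K$ with $d(x_t,y)\le\alpha$.
4. Query $g_t'\in\partial f_t(y_t)$.
5. Set $W_{t+1}(u)=W_t(u)-\max\{\langle g_t,\log_{x_t}u\rangle,\ \langle g'_t,\log_{y_t}u\rangle-d(x_t,y_t)\}$.

Below, a subscript $t$ on $a,b,\delta,B^\pm$ means evaluation at $(x_t,y_t,g_t,g_t')$.

**Proposition 1.** *Suppose Assumptions 1–3 hold with $L=1$, and run Algorithm 1 with a $(\psi,A,\tau)$-potential. There are weights $\omega_t(u)\in\partial\psi(a_t(u))-2\epsilon\subset[1-3\epsilon,1-\epsilon]$ and numbers $\lambda_t\ge0$ such that*

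$$\mathbb E_{p_t}\log_{x_t}u=0,\qquad\mathbb E_{p_t}[\omega_t\log_{y_t}u]=-\lambda_t\log_{y_t}x_t.\tag{6}$$

*Moreover, $\Delta_t=(\omega_t+2\epsilon)a_t-\psi(a_t)$ is nonnegative, and*

$$\max_{u\in U}\mathrm{Reg}_T(u)\le\frac{D^2}{2\alpha}+A+\tau T+\sum_{t=1}^T\mathbb E_{p_t}\Big[\omega_t\Big(\delta_t-\frac{B_t^-}\alpha\Big)+2\epsilon\frac{B_t^+}\alpha-\Delta_t\Big].\tag{7}$$

Thus the harmful remainder $B^+$ appears only with the small coefficient $2\epsilon$. All proofs are in the appendices.

### 4.3 Regret Upper Bounds

Exponential weights on a net give the general result.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $H=1+\log N(D/T)=O(n(\zeta+\log T))$. Then*

$$\mathcal R_2\le DL\sqrt T+34\,DL\,H^{3/4}T^{1/4}.$$

In the following spaces, $B^-$ absorbs $B^+$ even when $\epsilon$ is constant.

**Lemma 1.** *On $\mathrm{PD}_k$ and on $\mathbb H^n_{-1}$, if $d(x,y)\le1/20$, then $B^+(u)\le2B^-(u)$ for every $u$.*

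**Theorem 3.** *Suppose Assumptions 1 and 2 hold on $\mathrm{PD}_k$ or $\mathbb H^n_\kappa$. Then $\mathcal R_2=O\big(DL(\sqrt T+n(\zeta+\log T))\big)$.*

In hyperbolic space we can replace $n$ by roughly $\sqrt n$. A residual can be estimated from a noisy observation of the comparator, and a coarse estimate needs much less information than the comparator itself. We regularize by this information, integrated over all accuracies.

**Lemma 2.** *Let $\mathcal M=\mathbb H^n_{-1}$, $D\ge1$ and $\psi(r)=r+|r|/8$. For every finite nonempty $U\subset\mathcal K$ and every $\alpha>0$, there is a $(\psi,A,\tau)$-potential with*

$$\tau=10D/\sqrt T,\qquad A=O\big(D^2\sqrt{n\log(e+T/n)}\big).$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold on $\mathbb H^n_\kappa$. Then $\mathcal R_2=O\big(DL(\sqrt T+\zeta\sqrt{n\log(2\zeta)})\big)$.*

**Remark 1.** Consider $2T$ rounds of the ordinary one-query model in which rounds $2t-1$ and $2t$ share a loss. The player can run Algorithm 1 by playing $x_t$ and then $y_t$. Our step sizes satisfy $\alpha\le D/\sqrt T$, so the regret is at most twice the two-query bound plus $DL\sqrt T$.

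## 5 REGRET LOWER BOUND FOR SEVERAL QUERIES

**Theorem 5.** *Let $\mathcal K$ be a closed ball of radius $D/2$ in $\mathbb H^n_\kappa$. For all $m,T\ge1$, the deterministic minimax regret under Assumption 1 satisfies*

$$\mathcal R_m=\Omega\Big(DL\big(\sqrt T+m^{-5}\min\{T,\sqrt{\zeta T},\zeta\sqrt n\}\big)\Big).$$

The adversary keeps $e^{\Omega(n\zeta)}$ candidate comparators. The difficulty is that exact values and subgradients at several points could identify the comparator at once. The next lemma prevents this.

**Lemma 3.** *Let $S\subset\mathbb H^n_\kappa$ be finite and nonempty, and let $0<s\le1/2$. Against any deterministic strategy making at most $m$ queries, there are answers and a set $S'\subset S$ with*

$$|S'|\ge e^{-4mns^2-9m^4}|S|$$

*such that, for every $u\in S'$, the answers are valid for a g-convex $L$-Lipschitz function $f$ on $\mathbb H^n_\kappa$ satisfying $f\ge f(u)+\frac{sL}{6m}d(\cdot,u)$.*

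Theorems 1, 3, 4 and 5, together with the trivial bound $DLT$, give the following.

**Corollary 1.** *On a closed ball in $\mathbb H^n_\kappa$ and for $m\ge2$,*

$$c_m\min\{T,\sqrt{\zeta T},\sqrt T+\zeta\sqrt n\}\le\frac{\mathcal R_m}{DL}\le C\min\{T,\sqrt{\zeta T},\sqrt T+\zeta\sqrt{n\log(2\zeta)}\},$$

*where $c_m>0$ depends only on $m$ and $C$ is absolute. For fixed $m$ and $n$, $\mathcal R_m=\Theta(DL\min\{T,\sqrt T+\zeta\})$.*

## 6 CONCLUSION AND DISCUSSION

On Hadamard manifolds, two subgradients per round remove curvature from the leading term of the regret. On hyperbolic balls an additive cost of about $DL\zeta\sqrt n$ remains at long horizons, and no fixed number of queries lets a deterministic player avoid it.

We have not addressed the one-query conjecture itself. We also leave open the factor $\sqrt{\log(2\zeta)}$, the sharp dependence on $m$, and whether the $T^{1/4}$ term is needed on general manifolds. Algorithm 1 stores a net whose size can be exponential in $n\zeta$, so an efficient version would require further ideas.

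# Supplementary Materials

## A PROOF OF PROPOSITION 1

We drop the subscript $t$ within a round.

**Optimality conditions.** The objectives in steps 1 and 3 are nondecreasing in the distance to each $u\in U$. Projection onto $\mathcal K$ increases neither these distances nor the distance to $x_t$. Both points therefore remain minimizers when the constraint $\mathcal K$ is dropped.

Stationarity in step 1 is the first identity in (6). The objective in step 3 is a finite convex function composed with a smooth map, and $\nabla_ya(u)=-\log_yu/\alpha$. The Lagrange multiplier rule for the constraint $\frac12d^2(x,y)\le\frac12\alpha^2$ gives the second identity, with $\lambda=0$ unless $\delta=\alpha$.

**One round.** Convexity of $\psi$ and $\psi(0)=0$ give $\Delta\ge0$. Put $h=(a-b)_+$, so that $r=a-h$. Since $0\le\omega\le1-\epsilon$,

$$\psi(r)\le\psi(a)-(1-\epsilon)h\le\psi(a)+\omega(b-a)=\omega b+2\epsilon a-\Delta.\tag{8}$$

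By (3) and the definitions of $B^\pm$,

$$a=\frac{B^+}\alpha-\Big\langle g+\frac{\log_xy}\alpha,\log_xu\Big\rangle,\qquad b=\delta-\frac{B^-}\alpha+\Big\langle\frac{\log_yx}\alpha-g',\log_yu\Big\rangle.$$

The first identity in (6) gives $\mathbb E_pa=\mathbb E_pB^+/\alpha$. The second gives

$$\mathbb E_p\Big[\omega\Big\langle\frac{\log_yx}\alpha-g',\log_yu\Big\rangle\Big]=-\lambda\Big(\frac{\delta^2}\alpha-\langle g',\log_yx\rangle\Big)\le0,$$

because $\|g'\|\le1$, and $\lambda>0$ forces $\delta=\alpha$. Averaging (8) shows that $\mathbb E_p\psi(r)$ is at most the $t$-th summand in (7).

**Summation.** Let $\Psi_t=\min_{x\in\mathcal K}\Psi(W_t+\Phi_x/\alpha)$. Step 5 gives

$$W_{t+1}+\Phi_{y_t}/\alpha=W_t+\Phi_{x_t}/\alpha+r_t,\qquad r_t=\min\{a_t,b_t\}.$$

By (5), $\Psi_{t+1}\le\Psi_t+\mathbb E_{p_t}\psi(r_t)+\tau$.

Both terms in the maximum in step 5 are at most $f_t(u)-f_t(x_t)$. For the second term this uses $f_t(y_t)\ge f_t(x_t)-\delta_t$. Hence $\mathrm{Reg}_T(u)\le W_{T+1}(u)\le\Psi_{T+1}$ for $u\in U$. Finally, (4) gives $\Psi_1\le D^2/(2\alpha)+A$. Summing over $t$ proves (7). ∎

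## B PROOF OF THEOREM 2

Put $\beta=\epsilon/(4D)$ and

$$\Psi(w)=\frac1\beta\log\sum_{u\in U}e^{\beta w(u)},\qquad\psi(r)=r+\beta r^2\quad(|r|\le2D).\tag{9}$$

Extend $\psi$ by its tangent lines. Its slopes then lie in $[1-\epsilon,1+\epsilon]$. Since $e^z\le1+z+z^2$ for $|z|\le1$, this is a potential with $\tau=0$ and $A=4D\log|U|/\epsilon$. Here $\omega=1-2\epsilon+2\beta a$ and $\Delta=\beta a^2$.

The first identity in (6) yields

$$\mathbb E_pB^+\le\mathbb E_p(B^++B^-)=\langle\mathbb E_p\log_yu,\log_yx\rangle.$$

The second yields

$$(1-2\epsilon)\langle\mathbb E_p\log_yu,\log_yx\rangle=-\lambda\delta^2-2\beta\,\mathbb E_p[a\langle\log_yu,\log_yx\rangle]\le2\beta D\alpha\,\mathbb E_p|a|.$$

Thus $\mathbb E_pB^+/\alpha\le\epsilon\,\mathbb E_p|a|$. Also $\delta-B^-/\alpha\le\delta-\delta^2/(2\alpha)\le\alpha/2$. Each summand in (7) is therefore at most

$$\frac\alpha2+\mathbb E_p\big[2\epsilon^2|a|-\beta a^2\big]\le\frac\alpha2+\frac{\epsilon^4}\beta=\frac\alpha2+4D\epsilon^3.$$

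Let $U$ be a maximal $(D/T)$-separated set and take $\alpha=D/\sqrt T$. Passing from $U$ to $\mathcal K$ costs at most $D$, so

$$\mathrm{Reg}_T\le D\sqrt T+4D(H/\epsilon+\epsilon^3T)+D.$$

If $H\le T$, the choice $\epsilon=\frac18(H/T)^{1/4}$ proves the theorem. If $H>T$, the trivial bound $DT$ suffices. ∎

## C PROOFS OF LEMMA 1 AND THEOREM 3

*Proof of Lemma 1.* Let $\gamma$ be the unit-speed geodesic from $x$ to $y$, and put $\varphi(s)=\Phi_{\gamma(s)}(u)$. Then

$$B^+=\int_0^\delta(\delta-s)\varphi''(s)\,ds,\qquad B^-=\int_0^\delta s\,\varphi''(s)\,ds.$$

It suffices to prove $|\varphi'''|\le12\varphi''$, since $\varphi''$ then varies on $[0,\delta]$ by a factor of at most $e^{12/20}<2$.

Consider $\mathrm{PD}_k$. After shifting $s$ and applying a congruence, we may evaluate at $s=0$, with $u=\mathrm{diag}(u_1,\dots,u_k)$ and $\gamma(s)=e^{-sX}$. Here $X$ is symmetric and $\|X\|_F=1$. Put $M=e^{sX}u$. Then $\varphi=\frac12\mathrm{tr}\log^2M$ and $\varphi'=\mathrm{tr}(X\log M)$.

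With $R=(M+tI)^{-1}$, differentiating $\log M=\int_0^\infty((1+t)^{-1}I-R)\,dt$ gives

$$(\log M)'=\int_0^\infty RXMR\,dt,\qquad(\log M)''=\int_0^\infty RX(I-2MR)XMR\,dt.$$

Let $\mu_{il}=\frac12|\log(u_i/u_l)|$ and

$$c_{il}=\int_0^\infty\frac{(u_i+u_l)/2}{(u_i+t)(u_l+t)}\,dt=\mu_{il}\coth\mu_{il},$$

which equals $1$ when $\mu_{il}=0$. At $s=0$, the matrix $I-2MR$ is diagonal with entries in $[-1,1]$. Therefore

$$\varphi''=\sum_{i,l}c_{il}X_{il}^2,\qquad|\varphi'''|\le2\sum_{i,j,l}c_{il}|X_{li}X_{ij}X_{jl}|.$$

The function $\mu\coth\mu$ increases and $\coth\mu$ decreases, so $c_{il}\le c_{ij}+c_{jl}$. Hence $c_{il}\le\sqrt{c_{il}}(\sqrt{c_{ij}}+\sqrt{c_{jl}})$. The trace of a product of three matrices is at most the product of their Frobenius norms, which gives $|\varphi'''|\le4\varphi''$.

For $\mathbb H^n_{-1}=SO_0(n,1)/SO(n)$, the map $G\cdot SO(n)\mapsto GG^\top$ is a totally geodesic embedding into $\mathrm{PD}_{n+1}$ that multiplies distances by $2\sqrt2$. So $|\varphi'''|\le8\sqrt2\,\varphi''\le12\varphi''$ there. ∎

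*Proof of Theorem 3.* In the hyperbolic case, rescale to $\kappa=-1$. This changes neither $DL$ nor $\zeta$. In both cases $D\le\sqrt2\,\zeta$.

Take $\epsilon=1/8$ and $\alpha=\min\{D/\sqrt T,1/20\}$, and let $U$ be a maximal $(D/\sqrt T)$-separated set. Since $\omega\ge5/8$ and $2\epsilon B^+\le B^-/2$, each summand in (7) is at most $\alpha$. Adding the error of the net, we obtain for any potential with this $\epsilon$

$$\mathrm{Reg}_T\le3D\sqrt T+10D^2+A+\tau T.\tag{10}$$

For the potential (9), $\tau=0$, and (2) gives $A=O(Dn(\zeta+\log T))$. ∎

## D PROOFS OF LEMMA 2 AND THEOREM 4

*Proof of Lemma 2.* Here $D\le\zeta\le2D$.

**Step 1: an embedding.** Fix $o\in\mathcal K$. Put $\ell_x(u)=\log\cosh d(x,u)$. Let $k(u)\in T_o\mathcal M$ have the direction of $\log_ou$ and length $\tanh d(o,u)$. The hyperbolic law of cosines reads

$$\cosh d(x,u)=\cosh d(o,x)\cosh d(o,u)\,\big(1-\langle k(x),k(u)\rangle\big).$$

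Define the Hilbert space vector $\iota(u)=(k(u)^{\otimes j}/\sqrt j)_{j\ge1}$. Taking logarithms gives

$$\ell_x(u)=\ell_o(x)+\ell_o(u)-\langle\iota(x),\iota(u)\rangle.\tag{11}$$

In particular, $\|\iota(u)\|^2=2\ell_o(u)$ and $\|\iota(x)-\iota(u)\|^2=2\ell_x(u)\le d^2(x,u)$. Set $\theta(u)=(\iota(u),\ell_o(u)/\sqrt D)$. For $u,v\in U$,

$$\|\theta(u)\|^2\le3D,\qquad\|\theta(u)-\theta(v)\|^2\le2d^2(u,v).\tag{12}$$

From now on we work in the finite-dimensional span of $\theta(U)$. Call a function on $U$ *$c$-affine* if it equals a constant plus $\langle\xi,\theta(u)\rangle$ with $\|\xi\|\le c$. This class is closed under limits.

For $x,y,g,g'$ as in (3), identity (11) shows that $\ell_x$ and $\ell_y$ are $\sqrt{3D}$-affine. It also shows that

$$(\ell_y-\ell_x)/\alpha,\qquad\langle g,\nabla_x\ell_x\rangle,\qquad\langle g',\nabla_y\ell_y\rangle\tag{13}$$

are 1-affine, the last two as limits of difference quotients. The functions in (13) take values in $[-1,1]$.

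**Step 2: estimating a residual.** Define $F$ by $F(\log\cosh\rho)=\rho^2/2$. At the point $\log\cosh\rho$,

$$F'=\rho\coth\rho,\qquad 0\le F''=1-\frac{\rho\coth\rho-1}{\sinh^2\rho}\le1.$$

Thus $F'$ is 1-Lipschitz on $[0,\log\cosh D]$, with values in $[1,2D]$. We have

$$\frac{\Phi_y-\Phi_x}\alpha=\frac{\ell_y-\ell_x}\alpha\int_0^1F'\big((1-t)\ell_x+t\ell_y\big)dt,\qquad\langle g,\log_xu\rangle=-F'(\ell_x)\langle g,\nabla_x\ell_x\rangle,$$

and likewise for $g'$.

Suppose we observe $Y=\theta(u)+\sigma Z$, where $Z$ is standard Gaussian. Evaluate the five affine functions at $Y$. Clip $\ell_x,\ell_y$ to $[0,\log\cosh D]$ and the other three to $[-1,1]$. Substituting into these formulas and (3) defines an estimate $\hat r(Y)$ of $r(u)$.

With probability at least $1-10e^{-z^2/2}$, each of the five errors is at most $\sigma z$ times its affine constant. Each of the three products then has error at most $(2D+\sqrt{3D})\sigma z\le4D\sigma z$. Since $a$ and $b$ contain two products each, $|\hat r-r(u)|\le8D\sigma z$.

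Put $\tau_0=D/\sqrt T$ and $\gamma=1/30$. For $s\in[\tau_0,2D]$, choose

$$z_s=2\sqrt{\log(es/\tau_0)},\qquad\sigma_s=\frac{\gamma s}{8Dz_s}.$$

Let $P_u^s$ be the law of $\theta(u)+\sigma_sZ$. Then, for every $u\in U$,

$$P^s_u\big(|\hat r-r(u)|>\gamma s\big)\le\pi_s:=2\tau_0^2/s^2.\tag{14}$$

**Step 3: the potential.** Put $P_p^s=\mathbb E_pP_u^s$, and let $I_s(p)=\mathbb E_p\mathrm{KL}(P^s_u\|P^s_p)$ be the mutual information. Up to a constant, $I_s(p)$ is the differential entropy of $P_p^s$. It is therefore concave, and the Bregman divergence of $-I_s$ is $K_s=\mathrm{KL}(P^s_q\|P^s_p)$. Define

$$\Gamma(p)=\frac2\gamma\int_{\tau_0}^{2D}I_s(p)\,ds+\frac{\mathrm{Ent}(p)}{|U|},\qquad\Psi(w)=\max_p\{\mathbb E_pw+\Gamma(p)\},$$

where $\mathrm{Ent}$ is Shannon entropy. The entropy term makes the maximizer $p$ unique and strictly positive. Hence $\Psi$ is differentiable with $\nabla\Psi(w)=p$, and (4) holds with $A=\max\Gamma$. First-order optimality of $p$ gives

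$$\Psi(w+r)-\Psi(w)\le\max_q\Big\{\mathbb E_qr-\frac2\gamma\int_{\tau_0}^{2D}K_s\,ds\Big\}.\tag{15}$$

For an event $E$, apply the inequality $\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^h$ with $h=\pm\gamma1_E$. This gives

$$(1-\gamma)P_p^s(E)-K_s/\gamma\le P_q^s(E)\le(1+\gamma)P_p^s(E)+K_s/\gamma.$$

Use the events $\{\hat r>(1-\gamma)s\}$ and $\{\hat r<-(1+\gamma)s\}$, together with (14), to get

$$q(r>s)-q(r<-s)\le(1+\gamma)\,p\big(r>(1-2\gamma)s\big)-(1-\gamma)\,p\big(r<-(1+2\gamma)s\big)+\frac{2K_s}\gamma+4\pi_s.$$

The integral of the left side over $[0,2D]$ is $\mathbb E_qr$. We integrate the inequality over $[\tau_0,2D]$. The omitted interval costs at most $\tau_0$ on each side, and $\int\pi_s\,ds\le2\tau_0$. Therefore

$$\mathbb E_qr\le\frac{1+\gamma}{1-2\gamma}\mathbb E_pr_+-\frac{1-\gamma}{1+2\gamma}\mathbb E_pr_-+10\tau_0+\frac2\gamma\int_{\tau_0}^{2D}K_s\,ds.$$

The two fractions are $31/28\le9/8$ and $29/32\ge7/8$. Together with (15), this proves (5) with $\tau=10\tau_0$.

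**Step 4: the size of $A$.** For any distribution $Q$, we have $I_s(p)\le\max_u\mathrm{KL}(P_u^s\|Q)$. Take $Q$ first to be the law of $\sigma_sZ$, and then the uniform mixture of the $P^s_v$ over a maximal $\eta$-separated subset of $U$. By (12),

$$I_s\le\frac{3D}{2\sigma_s^2},\qquad I_s\le\log N(\eta)+\frac{\eta^2}{\sigma_s^2}.\tag{16}$$

Let $\Lambda=\log(e+T/n)$ and $s_0=D\sqrt{\Lambda/n}$, and write $s=s_0v$. Since $\log(es_0/\tau_0)\le2\Lambda$,

$$\sigma_s^{-2}=O\big(n(1+\log_+v)/v^2\big).$$

For $v\ge1$, the first bound in (16) is $O(nD(1+\log v)/v^2)$. For $v<1$, the second bound with $\eta=v$ is $O(n(D+\log(1/v)))$ by (2). Both are integrable in $v$ on their ranges, so $A=O(1+s_0nD)=O(D^2\sqrt{n\Lambda})$. ∎

*Proof of Theorem 4.* Rescale to $\kappa=-1$ and $L=1$. If $D<1$, then $\zeta\le2$ and Theorem 1 applies. Otherwise, (10) and Lemma 2 give

$$\mathrm{Reg}_T=O\Big(D\big(\sqrt T+\zeta\sqrt{n\log(e+T/n)}\big)\Big).$$

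To finish, use $\log(e+T/n)\le\log(e\zeta^2)+T/(n\zeta^2)$. ∎

## E PROOFS OF LEMMA 3 AND THEOREM 5

We first show that functions minimized at a given point can realize a whole ball of first-order data. This lets the adversary round its answers.

For distinct points $Z=(z_1,\dots,z_j)$, a *datum* is a tuple $J=(\chi,h_1,\dots,h_j)$ with $\chi:Z\to\mathbb R$, $\chi(z_1)=0$ and $h_i\in T_{z_i}\mathcal M$. Give data the norm $\max\{\mathrm{Lip}(\chi),\|h_1\|,\dots,\|h_j\|\}$. A function $P$ *realizes* $J$ if $P|_Z=\chi$ and $h_i\in\partial P(z_i)$ for all $i$.

Let $\mathcal J_u(Z)$ consist of the data realized by g-convex 1-Lipschitz functions $P:\mathcal M\to\mathbb R$ with $P\ge P(u)+\frac12d(\cdot,u)$. This set is convex and lies in the unit ball.

**Lemma 4.** *If $1\le j\le m$, then $\mathcal J_u(Z)$ contains a closed ball of radius $1/(12m)$.*

*Proof.* Put $\rho=d(\cdot,u)$ and $\sigma_i=d(\cdot,[z_i,u])$, and define

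$$R_i=2\sigma_i+2(\rho-\rho(z_i))_+,\qquad d_i=2\sigma_i+|\rho-\rho(z_i)|=R_i-\rho+\rho(z_i).$$

If $w\in[z_i,u]$ is nearest to $x$, then $d(w,z_i)=\rho(z_i)-\rho(w)\le\rho(z_i)-\rho(x)+\sigma_i(x)$. Hence $d_i\ge d(\cdot,z_i)$, while $d_i(z_i)=0$.

For a 1-Lipschitz $\chi$ with $\chi(z_1)=0$, set

$$G_\chi=\max_i\{\chi(z_i)-d_i\}+\sum_kR_k=\max_i\Big\{\chi(z_i)-\rho(z_i)+\rho+\sum_{k\ne i}R_k\Big\}.$$

The second expression shows that $G_\chi$ is g-convex, $(4j-3)$-Lipschitz and minimized at $u$. The first shows that the $i$-th term attains the maximum at $z_i$. Consequently $G_\chi=\chi+\sum_kR_k$ on $Z$, and $G_\chi$ has a subgradient at each $z_i$ that does not depend on $\chi$.

Now take

$$P=\frac\rho2+\frac1{12m}\Big(G_\chi+2\sum_k\sigma_k\Big),$$

and subtract its value at $z_1$, which is independent of $\chi$. This function is g-convex and 1-Lipschitz, and has the required growth. By (1), $\partial(2\sigma_i)(z_i)$ contains a half-ball of radius 2, hence a ball of radius 1. Varying $\chi$ and these $j$ subgradients independently gives the claim. ∎

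*Proof of Lemma 3.* Repeated queries receive their earlier answers. We may therefore assume that the queries $z_1,z_2,\dots$ are distinct and that there is at least one. Put $c_j=(96m)^{-j}$. We maintain the following invariant.

> After query $j$, each surviving $u$ has a datum $J_u^j$ that extends $J_u^{j-1}$ and is the center of a ball of radius $c_j$ in $\mathcal J_u(z_1,\dots,z_j)$.

Write $\chi_u$ and $h_{u,i}$ for its components. Let $V_j=\mathrm{span}\{\log_{z_j}z_i:i<j\}$, and let $\Pi_j$ be the orthogonal projection onto $V_j^\perp$.

**Extension.** For $j=1$, Lemma 4 gives the invariant. For $j\ge2$, let $J^0$ be the center given by Lemma 4 on $(z_1,\dots,z_j)$. Let $\bar J^0$ be its restriction to the first $j-1$ points, and put $\eta=c_{j-1}/4$. The datum

$$J'=\frac{J_u^{j-1}-\eta\bar J^0}{1-\eta}$$

is within $2\eta/(1-\eta)\le c_{j-1}$ of $J_u^{j-1}$, so it lies in $\mathcal J_u(z_1,\dots,z_{j-1})$. Extend it to $z_j$ using a function that witnesses this. Then $(1-\eta)J'+\eta J^0$ extends $J_u^{j-1}$. By convexity, it is the center of a ball of radius $\eta/(12m)=2c_j$ in $\mathcal J_u(z_1,\dots,z_j)$.

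**Rounding.** For $j\ge2$, let $z_*$ be an earlier query nearest to $z_j$. Round $\chi_u(z_j)$ so that $\chi_u(z_j)-\chi_u(z_*)$ is an integer multiple of $c_jd(z_j,z_*)$. Round the $V_j$-component of $h_{u,j}$ to a fixed $c_j$-net of the unit ball of $V_j$, of size at most $(3/c_j)^{j-1}$. The datum moves by at most $c_j$ in norm, so the result $J_u^j$ satisfies the invariant.

There are at most $(3/c_j)^j\le(288m)^{m^2}\le e^{6m^3}$ outcomes. Keep the candidates with the most common one. By induction, $\chi_u(z_j)$ and $(I-\Pi_j)h_{u,j}$ are now the same for all survivors. For $j=1$, both are zero.

**Hiding the remaining component.** If $V_j^\perp\neq\{0\}$, take a unit vector $v_j\in V_j^\perp$, to be chosen below, and put

$$C_j=\{x:\langle v_j,\log_{z_j}x\rangle\le-s\|\Pi_j\log_{z_j}x\|\},\qquad Q_j=2d(\cdot,C_j).$$

If $V_j^\perp=\{0\}$, take $v_j=0$, so that $C_j=\mathcal M$. In the Klein model centered at $z_j$, the set $C_j$ is a convex cone intersected with the unit ball, so it is g-convex. It contains $z_1,\dots,z_j$. By (1),

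$$v_j-s\Pi_jh\in\partial Q_j(z_j)\qquad\text{whenever }\|h\|\le1.\tag{17}$$

For a uniformly random $v_j$, any given $u$ lies in $C_j$ with probability at least $e^{-4ns^2-3}$. This is trivial if $\Pi_j\log_{z_j}u=0$. Otherwise, generate $v_j$ by normalizing a standard Gaussian vector in $V_j^\perp$. Its coordinate along $-\Pi_j\log_{z_j}u$ is at least $2s\sqrt n$ with probability at least

$$(2\pi)^{-1/2}e^{-(2s\sqrt n+1)^2/2}\ge e^{-4ns^2-2}.$$

Independently, the other coordinates have squared norm at most $2n$ with probability at least $1/2$. On both events, the normalized coordinate is at least $2s/\sqrt{4s^2+2}\ge s$.

By averaging, we can fix $v_j$ so that $C_j$ contains at least a fraction $e^{-4ns^2-3}$ of the survivors. Discard the others.

**The answer.** Fix a subgradient $q_j$ of $\sum_{i<j}Q_i$ at $z_j$. Return $L/(3m)$ times the value and vector

$$s\chi_u(z_j)+\sum_{i<j}Q_i(z_j),\qquad s(I-\Pi_j)h_{u,j}+v_j+q_j.$$

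Neither depends on the survivor $u$.

**Consistency.** Let $u$ survive all queries, and let $P_u$ witness that its final datum lies in $\mathcal J_u$. Put

$$f=\frac L{3m}\Big(sP_u+\sum_iQ_i\Big).$$

For $i\ge j$, the nonnegative function $Q_i$ vanishes at $z_j$, and so has $0$ as a subgradient there. Use this subgradient for $i>j$, and use (17) with $h=h_{u,j}$ for $i=j$. This shows that every answer is valid for $f$.

The function $f$ is g-convex and $L$-Lipschitz on all of $\mathcal M$, so the returned subgradients have norm at most $L$. Every $Q_i$ vanishes at $u$, so $f\ge f(u)+\frac{sL}{6m}d(\cdot,u)$. The surviving fraction is at least $e^{-m(6m^3+4ns^2+3)}\ge e^{-4mns^2-9m^4}$. ∎

*Proof of Theorem 5.* Let $u_+$ and $u_-$ be the endpoints of a diameter of $\mathcal K$, and take $f_t=L\,d(\cdot,u_{\varepsilon_t})$ with independent uniform signs $\varepsilon_t$. The player's expected total loss is at least $DLT/2$. The better endpoint loses $DL(T-|\sum_t\varepsilon_t|)/2$. This gives the standard bound $\mathcal R_m=\Omega(DL\sqrt T)$, which proves the theorem when $n\zeta<360m^4$. Assume from now on that $n\zeta\ge360m^4$.

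Let $S$ be a maximal $(D/4)$-separated subset of $\mathcal K$. The volume of a ball of radius $R$ is proportional to $V(R)=\int_0^R\sinh^{n-1}(\sqrt{|\kappa|}\,t)\,dt$. Using $\sinh2t\ge2\sinh t$ and $\sinh(t+c)\ge e^c\sinh t$ for $t,c\ge0$, we get

$$|S|\ge\frac{V(D/2)}{V(D/4)}\ge\max\big\{2^n,\ e^{(n-1)\sqrt{|\kappa|}D/4}\big\}.$$

Hence $n\zeta\le10\log|S|$. Since $|S|\ge4$, it follows that $\log(|S|/2)\ge n\zeta/20$. Choose

$$T'=\min\Big\{T,\Big\lfloor\frac{n\zeta}{360m^4}\Big\rfloor\Big\},\qquad s=\min\Big\{\frac12,\sqrt{\frac\zeta{160\,mT'}}\Big\}.$$

Apply Lemma 3 to the current survivors in each of the first $T'$ rounds, and use zero losses afterwards. Since $T'(4mns^2+9m^4)\le n\zeta/20$, at least two candidates $u,u'$ survive.

Each of them has a loss sequence that produces this same transcript, and hence the same actions $x_t$. In every round, $d(x_t,u)+d(x_t,u')\ge D/4$. For one of the two sequences, therefore,

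$$\mathrm{Reg}_T\ge\frac{sL}{6m}\cdot\frac{DT'}8=\frac{DL}{48m}\min\Big\{\frac{T'}2,\sqrt{\frac{\zeta T'}{160m}}\Big\}.$$

Finally, $T'\ge\min\{T,n\zeta\}/(720m^4)$, so this is $\Omega\big(DL\,m^{-5}\min\{T,\sqrt{\zeta T},\zeta\sqrt n\}\big)$. Combining it with the $\Omega(DL\sqrt T)$ bound completes the proof. ∎
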